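# Recovering a Thermal Shock in a Slender Timoshenko Beam From an Arbitrarily Short Record of Tip Vibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turbine blade that is heated suddenly begins to vibrate. We ask whether the vibration of its tip reveals the temperature field that caused it. The blade is described by the model of Wang and Wang, in which $2\times2$ hyperbolic PIDEs form a loop with an ODE and a heat PDE. We assume $C^3$ coefficients, a thermal coupling that is nonzero at the tip, and a known external heat input. The initial mechanical state is assumed known on the part of the blade from which waves reach the tip during the measurement. We prove that a record of arbitrarily short duration then determines any square-integrable initial temperature along the whole blade, whatever the actuator does. Under an $H^1_0$ bound, stability is logarithmic for the initial temperature and Hölder for the temperature at positive times. The logarithmic rate is optimal for every record shorter than the one-way travel time. At the travel time, the problem becomes Lipschitz stable, with a loss of two derivatives, if and only if the thermal coupling vanishes nowhere. For the simplest plant in the class, short-time uniqueness holds for integrable temperatures and fails for temperatures bounded by a multiple of $1/x$.

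## I. Introduction

### A. Motivation

Computing the vibration of a beam after a thermal shock is a classical problem [2]. In an aero-engine the converse problem is also of interest, because the temperature along a rotating blade is hard to measure.

Wang and Wang [1] model such a blade by a hyperbolic-parabolic system and stabilize it by backstepping. Their control law uses the whole temperature field. Their observer estimates this field by a copy of the heat equation, with no output injection in the domain, so an error in the initial temperature disappears only by diffusion. Meanwhile that error forces the beam at every point, and the resulting waves arrive at the tip sensor.

This suggests the following question. *If a shock leaves an unknown temperature in a blade whose mechanical state is known, does the tip vibration determine that temperature, and how long must the record be?*

One expects the answer to be the time a wave needs to travel from the root to the tip. We show that this time is the threshold for Lipschitz stability, whereas uniqueness has no threshold. The infinite speed of heat conduction does not by itself explain this. To leading order, the second derivative of the record is a multiple of
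$$u_0(t)-F(t),$$
where $u_0$ is the initial temperature, read as a function of time, and $F$ is the heat flux that it produces at the tip. The flux is analytic for $t>0$ and depends on the whole profile. However, the profile near the tip is also unknown and could cancel the flux. We show that this cancellation is impossible in $L^2$, and that it does occur for slightly more singular profiles.

### B. Control and observation of hyperbolic-parabolic PDEs

Backstepping designs for hyperbolic systems with nonlocal terms and for hyperbolic-parabolic systems appear in [3] and [4]. Null controllability of thermoelastic systems was obtained in [5], [6], in times long enough to control the wave component.

For a wave-heat cascade with in-domain coupling, Lhachemi, Prieur and Trélat [7] prove observability of the adjoint system in spectrally weighted spaces. Their result requires more than the round-trip time and the nonvanishing of infinitely many modal coefficients. They list partial observability in shorter times as an open direction [7, Remark 4]. The round-trip time is also the threshold for approximate controllability of the boundary-coupled cascade in [8].

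### C. Inverse problems for temperature fields

Measurements of the heat flux determine an initial temperature with logarithmic stability [9]. In thermoelasticity, [10] proves uniqueness from boundary displacements together with temperature data, and [11] recovers a heat source from observations over a sufficiently long time.

The closest work with purely mechanical data is that of Acosta and Montalto [12]. They recover an initial pressure, assumed proportional to the initial temperature, for weak coupling and for records longer than a geometric control time. Their model is multidimensional and has two-way coupling in the domain, which ours does not.

### D. Main Contribution

The following statements hold under Assumption 1 and the normalization (7) below.

1) Unlike the observer in [1], we extract the temperature from the vibration. Any positive measurement time gives uniqueness, and conditional Hölder stability for the current temperature.

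2) The results in [5]–[8] concern the full state. We recover the thermal state only, but we need no minimal time and no modal conditions. In contrast to [12], no coupling has to be small.

3) We determine the stability on both sides of the travel time. The conditional modulus of continuity has exact order $1/\log(1/\delta)$ before that time. At that time, we give a necessary and sufficient condition for Lipschitz stability.

4) The main tool is an inequality that bounds the correlation of a heat profile with its own boundary flux on three scales (Lemma 3). To our knowledge, this inequality and the short-time uniqueness theorem are new.

### E. Organization

Section II states the problem, and Section III relates the record to the profile and its flux. Section IV treats short records, and Section V treats the travel time. Section VI returns to the physical blade, and Section VII concludes. The longer proofs are in the Appendix.

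### F. Notation

- $\|\cdot\|$ is the $L^2$ norm along the blade. The constants $C,c>0$ may depend on the plant and on the record length $T$, but not on the solution.
- Functions on $(0,\infty)$ are extended by zero to the negative axis. A hat denotes the Laplace transform, $*$ denotes convolution, and $\sqrt\lambda$ is the principal root.
- For real $g,h$ and $\sigma>0$, we set $\langle g,h\rangle_\sigma=\int_0^\infty e^{-2\sigma x}gh\,dx$ and $\|g\|_\sigma^2=\langle g,g\rangle_\sigma$. By the Cauchy–Schwarz inequality,
$$|\hat g(s)|\le \|g\|_\sigma\,\big(2(\operatorname{Re}s-\sigma)\big)^{-1/2},\qquad \operatorname{Re}s>\sigma. \tag{1}$$

## II. The Blade and the Inverse Problem

### A. Modeling

The general plant of [1], with the tip at $x=0$ and the root at $x=1$, is
$$\varepsilon_1\eta_t=-\eta_x+c_1(x)\xi+\mathcal G_1,\qquad \varepsilon_2\xi_t=\xi_x+c_2(x)\eta+\mathcal G_2, \tag{2}$$
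$$\eta(0,t)=q_2\xi(0,t)+C_XX(t),\qquad \dot X=AX+B\xi(0,t), \tag{3}$$
$$u_t=\kappa_0u_{xx},\qquad u(0,t)=qd(t)+p_2X(t),\qquad u(1,t)=0, \tag{4}$$
$$\xi(1,t)=-q_1\eta(1,t)+q_0z(t), \tag{5}$$
where $\varepsilon_1,\varepsilon_2,\kappa_0>0$ and
$$\begin{aligned}\mathcal G_i={}&\int_0^x\big[f_{i1}(x,y)\eta(y,t)+f_{i2}(x,y)\xi(y,t)+f_{i3}(x,y)u(y,t)\big]dy\\&+\mu_i(x)u(x,t)+g_i(x)\xi(0,t)+D_i(x)X(t)+G_i(x)d(t).\end{aligned} \tag{6}$$
Here $\xi,\eta$ are the wave states, $X$ is the finite-dimensional tip state, $u$ is the temperature, and $d$ is the external heat input. All quantities are real. We allow any tip reflection coefficient $q_2$. We also allow any hub velocity $z\in L^2$, so the results hold in open and in closed loop.

Solutions are understood in the weak sense, with $\xi,\eta,u\in C([0,T];L^2)$, $X\in H^1$, and boundary traces of $\xi,\eta$ in $L^2(0,T)$. They are obtained in the usual way, by characteristics and a contraction argument.

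**Assumption 1.** The coefficient functions in (2), (6) are of class $C^3$, and $\mu_2(0)\ne0$.

Some condition at the tip is needed. If all the thermal coefficients $\mu_i,f_{i3}$ vanish for small $x$, a short record does not depend on the initial temperature.

The *record* is the signal $Y(t)=\xi(0,t)$, $0<t<T$, which is one of the measurements used in [1]. We take $0<T\le\varepsilon_2$, since a longer record can be truncated. We suppose that $d$ and $X(0)$ are known, and that $\xi(\cdot,0)$ and $\eta(\cdot,0)$ are known on $(0,T/\varepsilon_2)$. Subtracting two solutions that share these data, we may assume
$$d=0,\qquad X(0)=0,\qquad \xi(x,0)=\eta(x,0)=0\quad\text{for }0<x<T/\varepsilon_2. \tag{7}$$
The unknown is $u_0=u(\cdot,0)$. If the mechanical state is known only on a smaller neighborhood of the tip, we decrease $T$.

### B. Reformulation

Measure length in units of $\kappa_0\varepsilon_2$ and time in units of $\kappa_0\varepsilon_2^2$. The system keeps its form, now with $\varepsilon_2=\kappa_0=1$, on an interval $(0,L)$. **In these units the one-way travel time is $L$, and $0<T\le L$.** We use them everywhere except in Section VI.

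Let $\theta$ solve $\theta_t=\theta_{xx}$ with zero boundary values and $\theta(\cdot,0)=u_0$. Extend $\theta$ to be odd and $2L$-periodic in $x$, and put
$$w(x)=\theta(x,0)\quad(x>0),\qquad F(t)=\theta_x(0,t)\quad(t>0).$$
The sine series of $u_0$ gives
$$|F(t)|\le Ct^{-3/4}e^{-ct}\|u_0\|,\qquad \hat F(\lambda)=\hat w(\sqrt\lambda)\quad(\operatorname{Re}\lambda>0). \tag{8}$$
Indeed, for $u_0=\sin\omega x$ with $\omega=n\pi/L$, both transforms equal $\omega/(\lambda+\omega^2)$.

**Lemma 1.** *There are $H\in C^3(\{0\le y\le x\le L\})$ and $J\in L^\infty(0,L)$, depending only on the plant, such that every solution satisfying (7) obeys*
$$Y-J*Y=r\ \text{ on }(0,T),\qquad r(t):=\int_0^t(\mathcal M\theta)(x,t-x)\,dx, \tag{9}$$
*where*
$$(\mathcal M\theta)(x,t)=\mu_2(x)\theta(x,t)+\int_0^xH(x,y)\theta(y,t)\,dy.$$
*Moreover, $|u-\theta|\le C\|Y\|_{L^2(0,T)}$ on $(0,L)\times(0,T]$.*

*Proof.* See Appendix A. ∎

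Thus the record depends on $u_0$ alone, and it is a bounded linear function of $u_0\in L^2$ with values in $L^2(0,T)$. The Volterra operator $I-J*$ is invertible and commutes with differentiation. Hence $Y$ and $r$ have equivalent norms, both in $L^2(0,T)$ and in $H^2(-\infty,T)$.

We extend $\mu_2$ and $H$ as $C^3$ functions that vanish for $x\ge2L$. Then (9) defines $r(t)$ for all $t>0$.

## III. The Profile and Its Flux

### A. Decomposition of the record

**Lemma 2.** *For $u_0\in L^2(0,L)$, we have, in the sense of distributions on $\mathbb R$,*
$$-r''(t)=\mu_2(t)w(t)-\mu_2(0)F(t)+E(t). \tag{10}$$
*The map $u_0\mapsto E$ is linear and compact from $L^2(0,L)$ to itself, and*
$$\|E\|_\sigma\le C\sigma^{-1/2}\big(\|w\|_\sigma+\|F\|_\sigma\big),\qquad\sigma\ge5. \tag{11}$$
*If $u_0\in H_0^1(0,L)$, then $r\in H^2(-\infty,T)$ and*
$$\|r\|_{H^2(0,T)}\le C\|r\|_{L^2(0,T)}^{1/11}\|u_0\|_{H^1}^{10/11}. \tag{12}$$

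*Proof.* See Appendix B. ∎

### B. A three-scale inequality

A profile concentrated at distance $x$ from the tip produces a flux on the time scale $x^2$. So $w$ and $F$ can agree on one scale only if they are also present on a much finer scale. The next lemma makes this quantitative. Define
$$N(\sigma)=\big(\|w\|_\sigma^2+\|F\|_\sigma^2\big)^{1/2},\qquad \sigma_-=\sqrt{3\sigma/5},\qquad\sigma_+=\tfrac53\sigma^2 .$$
The maps $\sigma\mapsto\sigma_-$ and $\sigma\mapsto\sigma_+$ are inverse to each other.

**Lemma 3.** *There are absolute constants $C>0$ and $\vartheta\in(0,1)$ with the following property. Let $w,F$ be real functions such that $N(\sigma)<\infty$ for all $\sigma>0$ and $\hat F(\lambda)=\hat w(\sqrt\lambda)$ for $\operatorname{Re}\lambda>0$. Then*
$$|\langle w,F\rangle_\sigma|\le C\sigma^{-1/4}N(\sigma_-)^{\vartheta}N(\sigma)^{1-\vartheta}N(\sigma_+),\qquad\sigma\ge10. \tag{13}$$

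*Proof.* See Appendix C. ∎

We will iterate (13) along a chain of scales, much as three-spheres inequalities are iterated in the theory of the Cauchy problem [13].

## IV. Records of Arbitrarily Short Duration

### A. Uniqueness and optimal stability

**Theorem 1.** *Let Assumption 1 and (7) hold, with any $T\in(0,L]$. The record has the following properties.*

*1) If $u_0\in L^2(0,L)$ and $Y=0$ on $(0,T)$, then $u_0=0$ on all of $(0,L)$.*

*2) There is $\gamma\in(0,1)$ such that, if $u_0\in H_0^1(0,L)$, $\|u_0\|_{H^1}\le M$ and $\delta=\|Y\|_{L^2(0,T)}>0$, then*
$$\|u_0\|\le\frac{CM}{\log(2+M/\delta)}, \tag{14}$$
$$\|u(\cdot,t)\|\le C_t\,\delta^\gamma M^{1-\gamma},\qquad 0<t\le T, \tag{15}$$
*where $C_t$ also depends on $t$.*

*3) If $T<L$, the rate in (14) is optimal. For every sufficiently small $\delta>0$ there is $u_0\in H_0^1(0,L)$ with*
$$\|u_0\|_{H^1}=1,\qquad\|Y\|_{H^2(0,T)}\le\delta,\qquad\|u_0\|\ge\frac{c}{\log(1/\delta)}.$$

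*Proof.* See Appendix D. ∎

**Remark 1.** The backstepping transformation of [1] contains a Fredholm term $\int p(x,y)u(y,t)\,dy$, taken over the whole blade. When the blade starts from rest and $d=0$, the target equation of [1] gives $Y(t)-KX(t)=-\int p(t,y)u_0(y)\,dy$, where $K$ is the control gain. Property 1 therefore says that the sections $p(x,\cdot)$, $0<x<x_0$, span a dense subspace of $L^2$, however small $x_0$ is.

### B. The role of integrability

The simplest plant in the class is
$$\xi_t=\xi_x+u,\qquad u_t=u_{xx},\qquad u(0,t)=u(L,t)=0,\qquad \xi(\cdot,0)=0. \tag{16}$$
Its record is $Y(t)=\int_0^t\theta(x,t-x)\,dx$.

Let $\mathcal K(x,y,t)\ge0$ be the Dirichlet heat kernel of $(0,L)$. It satisfies $\int_0^\infty\!\int_0^L\mathcal K\,dx\,dt=y(L-y)/2$. Hence $u_0\mapsto Y$ extends continuously from $L^1((0,L),x\,dx)$ to $L^1(0,L)$.

**Theorem 2.** *Consider (16) with $0<T<L$.*

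*1) If $u_0\in L^1(0,L)$, then, with $\lambda_n=s^{2^n}$ and as $s\to+\infty$,*
$$\hat w(s)=\sum_{n\ge1}\lambda_n(\lambda_n-1)\int_0^Te^{-\lambda_nt}Y(t)\,dt+O\big(s^4e^{-Ts^2}\|u_0\|_{L^1}\big). \tag{17}$$
*In particular, $Y=0$ on $(0,T)$ implies $u_0=0$.*

*2) The functions $u_0$ such that $xu_0(x)$ is bounded and $Y=0$ on $(0,T)$ form an infinite-dimensional space.*

*Proof.* *1):* In this proof put $r(t)=\int_0^t\theta(x,t-x)\,dx$ for all $t>0$, with no cutoff. Then $r=Y$ on $(0,L)$ and $\int_0^\infty e^{-t}|r|\,dt\le C\|u_0\|_{L^1}$.

Multiply $\lambda\hat\theta-\hat\theta_{xx}=w$ by $e^{-\lambda x}$ and integrate over $x>0$. Using (8), we obtain
$$(\lambda-\lambda^2)\hat r(\lambda)=\hat w(\lambda)-\hat w(\sqrt\lambda). \tag{18}$$
This holds for smooth $u_0$, and hence for $u_0\in L^1$ by density. It is a functional equation of Mahler's type [14], and it telescopes. Add (18) over $\lambda=\lambda_n$, $n\ge1$, and use $\hat w(+\infty)=0$. Bounding the integrals over $t>T$ gives (17).

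If $Y=0$ on $(0,T)$, then $\hat w$ decays faster than every exponential on the positive axis. The support theorem for the Laplace transform gives $w=0$.

*2):* Let $(\mathcal Fu_0)(t)=\int_0^L\mathcal K_x(0,y,t)u_0(y)\,dy$. Comparison with the heat kernel of the half-line gives
$$0\le\mathcal K_x(0,y,t)\le\frac{y\,e^{-y^2/4t}}{\sqrt{4\pi}\,t^{3/2}}. \tag{19}$$
By (18), (19) and density,
$$Y'-Y''=u_0-\mathcal Fu_0$$
in distributions on $(0,L)$, for every $u_0\in L^1(x\,dx)$.

By (19), $|u_0(y)|\le1/y$ implies $|\mathcal Fu_0(t)|\le1/(2t)$. So $\mathcal F$ is a contraction in the norm $\sup|xu_0(x)|$. For each bounded $g$ supported in $(T,L)$, the equation
$$u_0=g+\mathbf 1_{(0,T)}\mathcal Fu_0$$
therefore has a unique solution with $xu_0$ bounded. The map $g\mapsto u_0$ is linear and injective.

The record of this solution satisfies $Y'=Y''$ on $(0,T)$, so it lies in the span of $1$ and $e^t$. It vanishes for all $g$ in a subspace of codimension at most two. ∎

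**Remark 2.** The telescoping argument is not restricted to one dimension. On a smooth bounded connected domain, let $\theta_t=\Delta\theta$ and $v_{tt}=\Delta v+\theta$, with zero boundary values, $\theta(\cdot,0)\in L^2$, and $v=v_t=0$ at $t=0$. Suppose that $\partial_\nu v=0$ on $\Sigma\times(0,T)$ for some nonempty open part $\Sigma$ of the boundary and some $T>0$.

Let $\chi$ be a test function on $\Sigma$, and let $\Lambda$ be the Laplace transform of $\int\chi\,\partial_\nu\theta$. The resolvent identity gives
$$\Lambda(\lambda)-\Lambda(\lambda^2)=(\lambda^2-\lambda)\int\chi\,\partial_\nu\hat v=O(\lambda^2e^{-T\lambda}),\qquad\lambda\to+\infty.$$
Summation gives $\Lambda(\lambda)=O(\lambda^2e^{-T\lambda})$. Hence $\partial_\nu\theta=0$ on $\Sigma\times(0,T)$, and $\theta=0$ by Holmgren's theorem. With variable couplings this exact identity is lost, and Lemma 3 takes its place.

## V. Records Lasting One Travel Time

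At $T=L$ the two leading terms in (10) can be separated stably, and no a priori bound is needed.

**Theorem 3.** *Let Assumption 1 and (7) hold, with $0<T\le L$. An estimate*
$$\|u_0\|\le C\|Y\|_{H^2(0,T)}\qquad\text{for all }u_0\in H_0^1(0,L) \tag{20}$$
*holds if and only if $T=L$ and $\mu_2$ has no zero in $[0,L]$. In that case,*
$$c\|Y\|_{H^2(0,L)}\le\|u_0\|+\|F\|_{L^2(0,L)}\le C\|Y\|_{H^2(0,L)}. \tag{21}$$

*Proof.* See Appendix E. ∎

**Remark 3.** No estimate like (20) holds for a sensor that measures the heat flux at the tip, however long it records. The vibration does better because the shock launches a wave at every point at $t=0$. That wave carries the fine structure of $u_0$ to the tip after diffusion has erased it from the temperature.

## VI. Application

### A. Model

On $0<x<1$, the slender blade of [1] has displacement $\varpi$, cross-section rotation $\Phi$ and temperature $u$. They satisfy
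$$\epsilon\varpi_{tt}=\varpi_{xx}-\Phi_x+k_1\varpi_t+k_2\varpi_x,\qquad \Phi_{xx}=b^2(\Phi-\varpi_x)-I_0u_x,$$
$$\varpi_x(0,t)=\Phi(0,t)-\mathcal Q_1\varpi(0,t)-\mathcal Q_2\varpi_t(0,t),\qquad\Phi_x(0,t)=I_0u(0,t),$$
together with (4), where $X=\varpi(0,\cdot)$. A hub motion and a piezoelectric moment act at the root. We assume $I_0\neq0$ and, as in [1], $\mathcal Q_2\ne\sqrt\epsilon$. The aerodynamic coefficients $k_1,k_2$ are arbitrary.

### B. Results

**Corollary 1.** *Let $0<T\le\sqrt\epsilon$. Consider two finite-energy motions with square-integrable hub velocities and possibly different root inputs. Suppose that they have the same heat input $d$, the same tip rotation $\Phi(0,t)$ on $(0,T)$, and the same initial displacement and velocity on $[0,T/\sqrt\epsilon]$. Let $u_0\in L^2$ be the difference of their initial temperatures, and let $X$ be the difference of their tip displacements.*

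*If $X=0$ on $(0,T)$, then $u_0=0$. If $u_0\in H^1_0$ and $\|u_0\|_{H^1}\le M$, then (14) and (15) hold with $\delta=\|X\|_{H^1(0,T)}$. If $u_0\in H_0^1$ and $T=\sqrt\epsilon$, then*
$$\|u_0\|\le C\|X\|_{H^3(0,\sqrt\epsilon)}.$$

*Proof.* The difference of the two motions has $\Phi(0,t)=0$. Solving the equation for $\Phi$ from $x=0$, as in [1], gives
$$-\Phi_x=I_0u+\int_0^x\big[b^2\cosh(b(x-y))\varpi_y+bI_0\sinh(b(x-y))u\big]dy-2I_0\cosh(bx)\,u(0,t).$$
Put $a_\pm=(k_1/\sqrt\epsilon\pm k_2)/2$ and
$$\xi=e^{a_+x}(\sqrt\epsilon\,\varpi_t+\varpi_x),\qquad\eta=e^{-a_-x}(\sqrt\epsilon\,\varpi_t-\varpi_x).$$
These variables satisfy (2)–(7) with smooth coefficients, $\varepsilon_1=\varepsilon_2=\sqrt\epsilon$, and $\mu_2=I_0e^{a_+x}$, which has no zero. The record is $Y=(\sqrt\epsilon-\mathcal Q_2)\dot X-\mathcal Q_1X$. Theorems 1 and 3 now apply. ∎

Under the piezoelectric law of [1] the tip rotation is identically zero, so the hypothesis on $\Phi(0,t)$ holds automatically. For the one-meter blade simulated there, the travel time is about $0.44$ ms.

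## VII. Conclusion

When the heat input and the initial mechanical state near the tip are known, and the thermal coupling is nonzero at the tip, an arbitrarily short vibration record determines the temperature of the whole blade. If the coupling vanishes nowhere, the travel time marks the passage from logarithmic to Lipschitz stability.

We have not tracked how the constants depend on $T$ or on the diffusivity, and we have not designed a recursive estimator. The integrability threshold in Theorem 2 is proved only for (16). Couplings that vanish to finite order at the tip, and models in which deformation generates heat inside the blade, remain to be studied.

## Appendix

### A. Proof of Lemma 1

Let $\varrho=1/\varepsilon_1$ be the speed of $\eta$ in the rescaled units. We use a Volterra transformation of the kind employed in [1], [3],
$$\beta(x,t)=\xi(x,t)-\int_0^x\big[k(x,y)\xi(y,t)+l(x,y)\eta(y,t)\big]dy.$$
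The kernels satisfy $k(x,0)=0$, $l(x,x)=-c_2(x)/(1+\varrho)$, and
$$\begin{aligned}k_x+k_y&=\mathcal R_1:=\varrho c_1(y)l-f_{22}+\int_y^x\big[k(x,\tau)f_{22}(\tau,y)+\varrho l(x,\tau)f_{12}(\tau,y)\big]d\tau,\\ l_x-\varrho l_y&=\mathcal R_2:=c_2(y)k-f_{21}+\int_y^x\big[k(x,\tau)f_{21}(\tau,y)+\varrho l(x,\tau)f_{11}(\tau,y)\big]d\tau.\end{aligned}$$

We first check that these equations have a $C^3$ solution. With $x_*=(y+\varrho x)/(1+\varrho)$, they are equivalent to
$$k=\int_{x-y}^x\mathcal R_1(\tau,\tau-x+y)\,d\tau,\qquad l=-\frac{c_2(x_*)}{1+\varrho}+\int_{x_*}^x\mathcal R_2\big(\tau,y+\varrho(x-\tau)\big)\,d\tau.$$
Let $\mathcal T$ be the linear part of the right-hand side, acting on $v=(k,l)$. Let $|v|_n$ be the largest value of $e^{-\nu x}|\partial^nv|$ over the triangle and over all derivatives of order $n$.

The value of $\mathcal Tv$ at $(x,y)$ involves only abscissas $\tau\le x$. In a derivative of order $n$ of $\mathcal Tv$, the derivatives of order $n$ of $v$ occur only under the outer integral. Therefore
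$$|\mathcal Tv|_n\le C\nu^{-1}|v|_n+C\sum_{j<n}|v|_j,\qquad 0\le n\le3,\quad\nu\ge1.$$
So $\mathcal T$ is a contraction in the norm $\sum_{n\le3}h^n|v|_n$, for small $h$ and large $\nu$. This gives $k,l\in C^3$.

Integration by parts and (3) now yield
$$\beta_t=\beta_x+g(x)Y(t)+D(x)X(t)+\mathcal Mu, \tag{A.1}$$
with continuous $g,D$ and
$$H=f_{23}-k\mu_2(y)-\varrho l\mu_1(y)-\int_y^x\big[k(x,\tau)f_{23}(\tau,y)+\varrho l(x,\tau)f_{13}(\tau,y)\big]d\tau\in C^3.$$

By (7), $X=(e^{A\cdot}B)*Y$ and $u(x,\cdot)=\theta(x,\cdot)+V(x,\cdot)*Y$. Here $V$ solves the heat equation with zero initial value, $V(0,t)=p_2e^{At}B$ and $V(L,t)=0$. The maximum principle bounds $V$ for $t\le L$, which proves the estimate for $u-\theta$.

Finally, $\beta(0,t)=Y(t)$, and $\beta(\cdot,0)=0$ on $(0,T)$. Integrating (A.1) along characteristics gives (9), with the bounded kernel
$$J(t)=g(t)+\int_0^t\big[D(x)e^{A(t-x)}B+(\mathcal MV)(x,t-x)\big]dx.$$
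∎

### B. Proof of Lemma 2

Let $\sigma=\operatorname{Re}\lambda>4$. Fubini's theorem gives
$$\hat r(\lambda)=\int_0^\infty m(x,\lambda)e^{-\lambda x}\hat\theta(x,\lambda)\,dx,\qquad m=\mu_2(x)+\int_0^\infty H(x+\tau,x)e^{-\lambda\tau}d\tau.$$
The function $m(\cdot,\lambda)$ vanishes for $x\ge2L$ and is bounded in $C^3$, uniformly in $\lambda$. One integration by parts gives $|m-\mu_2|\le C/|\lambda|$.

We construct a solution $\psi=e^{-\lambda x}a(x)$ of $\lambda\psi-\psi''=me^{-\lambda x}$. Set $z_\pm=\lambda\pm\sqrt\lambda$, so that $|z_\pm|\ge|\lambda|/2$. The equation for $a$ is
$$(\partial_x-z_+)(\partial_x-z_-)a=-m. \tag{B.1}$$
Define
$$R_zg(x)=\begin{cases}-\int_x^\infty e^{z(x-y)}g(y)\,dy,&\operatorname{Re}z\ge0,\\[2pt] \int_0^xe^{z(x-y)}g(y)\,dy,&\operatorname{Re}z<0.\end{cases}$$
Then $(\partial_x-z)R_zg=g$ and $|R_zg|\le\|g\|_{L^1}$. Consequently,
$$S_z=-\frac mz-\frac{m'}{z^2}-\frac{m''}{z^3}+\frac{R_zm'''}{z^3}$$
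satisfies $(\partial_x-z)S_z=m$. Hence $a=-(S_{z_+}-S_{z_-})/(2\sqrt\lambda)$ solves (B.1), and $a,a',a''$ are bounded in $x$.

We have
$$\frac{z_+^{-1}-z_-^{-1}}{2\sqrt\lambda}=-\frac1{\lambda^2-\lambda},\qquad\frac{z_+^{-j}-z_-^{-j}}{2\sqrt\lambda}=O(|\lambda|^{-j-1})\quad(j=2,3).$$
It follows that
$$-\lambda^2a(x)=\mu_2(x)+O(|\lambda|^{-1}),\qquad\text{uniformly in }x\ge0. \tag{B.2}$$

Since $\lambda\hat\theta-\hat\theta_{xx}=w$ and $\hat\theta(0,\lambda)=0$, Green's formula gives
$$\hat r=\int_0^\infty\psi w\,dx-\psi(0)\hat F.$$
Define $e(\lambda)=-\lambda^2\hat r-\widehat{\mu_2w}+\mu_2(0)\hat F$. This function is holomorphic by its definition, although $a$ need not be holomorphic in $\lambda$. Periodicity gives $\int_0^\infty e^{-\sigma x}|w|\,dx\le C\|w\|_\sigma$. Thus (B.2) and (8) imply
$$|e(\lambda)|\le\frac C{|\lambda|}\big(\|w\|_\sigma+|\hat F(\lambda)|\big)\le\frac{C\|u_0\|}{|\lambda|}. \tag{B.3}$$

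By the Paley–Wiener theorem, $e=\hat E$ for a function $E$ supported in $[0,\infty)$ with $\|E\|_4\le C\|u_0\|$. This proves (10). Plancherel's theorem and the first bound in (B.3) give (11).

If $u_0$ tends weakly to zero along a sequence, then $e(\lambda)\to0$ for each $\lambda$. Dominated convergence on $\operatorname{Re}\lambda=5$ gives $\|E\|_5\to0$. This proves compactness.

Now let $u_0\in H_0^1$ and $M=\|u_0\|_{H^1}$. Then $\hat w(s)=\widehat{w'}(s)/s$, and $|\widehat{w'}(s)|\le CM(\operatorname{Re}s)^{-1/2}$ for $\operatorname{Re}s\ge1$. On the line $\operatorname{Re}\lambda=5$ we therefore have
$$|\hat F|\le CM|\lambda|^{-3/4},\qquad|\widehat{\mu_2w}|\le CM|\lambda|^{-1},\qquad|\hat r|\le CM|\lambda|^{-11/4}.$$
So $e^{-5t}r$ has norm at most $CM$ in $H^{11/5}(\mathbb R)$. Interpolation between $L^2(0,T)$ and $H^{11/5}(0,T)$ gives (12). ∎

### C. Proof of Lemma 3

By Parseval's identity,
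$$\langle w,F\rangle_\sigma=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\sigma}\hat w(2\sigma-\lambda)\,\hat w(\sqrt\lambda)\,d\lambda, \tag{C.1}$$
and the integral converges absolutely. We bend the contour to the left, where the first factor is controlled by the scale $\sigma_+$.

*The contour.* Let $p=\sqrt{2/3}$ and $Z_\alpha(\rho)=2-(p+\rho e^{i\alpha})^2$, for $\rho\ge0$. At $\alpha=\pi/2$,
$$\operatorname{Re}Z_{\pi/2}=\tfrac43+\rho^2,\qquad\operatorname{Re}\big(Z_{\pi/2}^2\big)=\tfrac{16}9+\rho^4 .$$
The function $Z_\alpha$ is a quadratic polynomial in $\rho$ whose coefficients are continuous in $\alpha$. Since $16/9>5/3$, we can fix $\alpha<\pi/2$ so close to $\pi/2$ that
$$\operatorname{Re}Z_\alpha>1,\qquad\operatorname{Re}\big(Z_\alpha^2\big)-\tfrac53\ge c(1+\rho^4)\qquad(\rho\ge0). \tag{C.2}$$
Let $\Gamma$ be the curve $\lambda=\sigma(p+\rho e^{\pm i\alpha})^2$, $\rho\ge0$, oriented upward. It lies to the left of the line $\operatorname{Re}\lambda=\sigma$ and meets each horizontal line once. On $\Gamma$, $|\lambda|$ is comparable to $\sigma(1+\rho^2)$.

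*The first factor.* For $\lambda\in\Gamma$, put $s=2\sigma-\lambda$. By (C.2), $\operatorname{Re}s>0$ and $\operatorname{Re}(s^2)-\sigma_+\ge c|\lambda|^2$. Since $\hat w(s)=\hat F(s^2)$, inequality (1) gives
$$|\hat w(2\sigma-\lambda)|\le C|\lambda|^{-1}N(\sigma_+). \tag{C.3}$$

*The second factor.* Fix $\varphi\in(\alpha,\pi/2)$, and consider
$$\Psi(\zeta)=(\sqrt\sigma\,\zeta)^{1/2}\,\hat w(\sqrt\sigma\,\zeta)\qquad\text{on the sector }|\arg(\zeta-p)|\le\varphi.$$
On this sector, $\operatorname{Re}\zeta-\sqrt{3/5}\ge c|\zeta|$, because $p>\sqrt{3/5}$. So (1) gives $|\Psi|\le CN(\sigma_-)$.

On the real ray $\zeta\ge p$ we have $\hat w(\sqrt\sigma\zeta)=\hat F(\sigma\zeta^2)$ and $\zeta^2-1/2\ge\zeta^2/4$. So (1) gives $|\Psi|\le CN(\sigma/2)$ there.

Hadamard's three-lines theorem, in the variable $\log(\zeta-p)$, now yields
$$|\Psi|\le CN(\sigma_-)^{\alpha/\varphi}N(\sigma/2)^{1-\alpha/\varphi}\qquad\text{on the rays }\arg(\zeta-p)=\pm\alpha.$$
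The function $N$ is nonincreasing, and it is log-convex by Hölder's inequality. For $\sigma\ge10$ we have $\sigma/2\ge(2\sigma_-+\sigma)/3$, so $N(\sigma/2)\le N(\sigma_-)^{2/3}N(\sigma)^{1/3}$. With $1-\vartheta=(1-\alpha/\varphi)/3$, we obtain
$$|\hat w(\sqrt\lambda)|\le C|\lambda|^{-1/4}N(\sigma_-)^\vartheta N(\sigma)^{1-\vartheta},\qquad\lambda\in\Gamma. \tag{C.4}$$

*The deformation.* When $\lambda$ moves horizontally to the right, $\operatorname{Re}\sqrt\lambda$ does not decrease and $|\arg\lambda|$ does not increase. In the region between $\Gamma$ and the line we therefore have
$$\operatorname{Re}\sqrt\lambda\ge p\sqrt\sigma,\qquad|\arg\lambda|\le2\alpha,\qquad\operatorname{Re}(2\sigma-\lambda)\ge\sigma.$$
The integrand of (C.1) is holomorphic and bounded in this region. Multiply it by $e^{-h\sqrt\lambda}$ with $h>0$, apply Cauchy's theorem, and let $h\downarrow0$. Dominated convergence applies on the line by absolute convergence, and on $\Gamma$ by (C.3) and (C.4). Hence
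$$\langle w,F\rangle_\sigma=\frac1{2\pi i}\int_\Gamma\hat w(2\sigma-\lambda)\,\hat w(\sqrt\lambda)\,d\lambda. \tag{C.5}$$
Since $\int_\Gamma|\lambda|^{-5/4}|d\lambda|=C\sigma^{-1/4}$, inequality (13) follows. ∎

### D. Proof of Theorem 1

Let $\Pi_R$ be the orthogonal projection onto the modes $\sin(n\pi x/L)$ with $n\pi/L\le R$. We first prove that there are $c,\gamma_0>0$ such that, for all sufficiently small $\Delta>0$,
$$\|u_0\|\le1,\quad\|r''\|_{L^2(0,T)}\le\Delta\quad\Longrightarrow\quad\|\Pi_Ru_0\|\le C\Delta^{\gamma_0},\quad R=c\log(1/\Delta). \tag{D.1}$$
We may assume $u_0\ne0$, so that $N>0$.

*Step 1: the profile is close to its flux.* By (10) and $\mu_2(0)\ne0$, the flux $F$ is bounded in $L^2(0,T)$. By (8), it is then bounded in $L^2(0,\infty)$. So Lemma 3 applies, $N(\sigma)\le C$ for $\sigma\ge1$, and $N(\sigma)\to0$ as $\sigma\to\infty$.

Fix $h\in(0,T]$ such that $|\mu_2-\mu_2(0)|\le|\mu_2(0)|/8$ on $[0,h]$. On $(0,h)$, write (10) as
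$$\mu_2(0)(w-F)=-r''-(\mu_2-\mu_2(0))w-E.$$
The interval $(h,\infty)$ contributes at most $2e^{-h(\sigma-1)}N(1)$ to $\|w-F\|_\sigma$. Using (11), we find that for all $\sigma$ above a fixed threshold,
$$\|w-F\|_\sigma\le\tfrac14N(\sigma)+C(\Delta+e^{-h\sigma}).$$
Since $N(\sigma)^2=\|w-F\|_\sigma^2+2\langle w,F\rangle_\sigma$, it follows that
$$\tfrac78N(\sigma)^2\le2|\langle w,F\rangle_\sigma|+C(\Delta+e^{-h\sigma})^2. \tag{D.2}$$

*Step 2: iteration over scales.* Put
$$\sigma_1=h^{-1}\log(1/\Delta),\qquad\sigma_0=\sqrt{3\sigma_1/5},\qquad\sigma_{n+1}=\tfrac53\sigma_n^2,\qquad N_n=N(\sigma_n).$$
For $n\ge1$ we have $e^{-h\sigma_n}\le\Delta$. By (D.2), there is a fixed $C_*$ such that $N_n>C_*\Delta$ implies $N_n^2\le4|\langle w,F\rangle_{\sigma_n}|$.

Take $\Delta$ so small that $4C\sigma_1^{-1/4}\le1$, where $C$ is the constant in (13). Then Lemma 3 gives, for $n\ge1$,
$$N_n>C_*\Delta\quad\Longrightarrow\quad\log\frac{N_n}{N_{n+1}}\le\vartheta\log\frac{N_{n-1}}{N_n}. \tag{D.3}$$
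Let $n_*\ge1$ be the first index with $N_{n_*}\le C_*\Delta$. It exists because $N_n\to0$. The logarithms in (D.3) are nonnegative, so summing a geometric series gives
$$\log\frac{N_0}{N_{n_*}}\le\frac1{1-\vartheta}\log\frac{N_0}{N_1}.$$
Therefore, whatever the value of $n_*$,
$$N_1\le N_0^\vartheta N_{n_*}^{1-\vartheta}\le C\Delta^{1-\vartheta}.$$
By (1) and (8),
$$|\hat w(s)|=|\hat F(s^2)|\le C\Delta^{1-\vartheta}\qquad\text{for real }s\ge\sqrt{\sigma_1+1}. \tag{D.4}$$

*Step 3: the low modes.* The function
$$W(s)=(1-e^{-2Ls})\hat w(s)=\int_0^{2L}e^{-sx}w(x)\,dx$$
is entire and satisfies $|W(s)|\le Ce^{2L|s|}$. Let $R=c\log(1/\Delta)$. For small $\Delta$, the bound (D.4) holds on $[R,2R]$.

Apply the two-constants theorem in the disk $|s|<3R$ slit along $[R,2R]$. By scale invariance, the harmonic measure of the slit is at least an absolute constant $\omega_0>0$ on $|s|\le R$. Thus
$$|W(s)|\le C\Delta^{(1-\vartheta)\omega_0}e^{6LR},\qquad|s|\le R.$$
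The choice $c=(1-\vartheta)\omega_0/(12L)$ makes the right side equal to $C\Delta^{(1-\vartheta)\omega_0/2}$. Finally,
$$W(in\pi/L)=-2i\int_0^Lu_0(x)\sin(n\pi x/L)\,dx.$$
Summing the squares of these $O(R)$ coefficients proves (D.1), with $\gamma_0=(1-\vartheta)\omega_0/4$.

We now prove the three properties.

*1):* If $Y=0$ on $(0,T)$, then $r=0$ there. After normalizing $u_0$, (D.1) applies for every small $\Delta$. Letting $\Delta\to0$ gives $u_0=0$.

*2):* By homogeneity, take $M=1$. If $\delta$ is bounded below, both estimates follow from the boundedness of $\|u_0\|$ and $\|u(\cdot,t)\|$.

For small $\delta$, inequality (12) allows $\Delta=C\delta^{1/11}$ in (D.1). Since $\|(I-\Pi_R)u_0\|\le1/R$, we obtain (14). Also,
$$\|\theta(\cdot,t)\|\le C\Delta^{\gamma_0}+e^{-tR^2}\le C_t\Delta^{\gamma_0}.$$
Together with the bound on $u-\theta$ in Lemma 1, this gives (15) with $\gamma=\gamma_0/11$.

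*3):* We use polynomial approximation, in the spirit of the instability argument in [15]. Fix a compact interval $I\subset(T,L)$ of positive length. The method of images gives
$$\mathcal K(x,y,t)=\frac1{\sqrt{4\pi t}}\sum_{j\in\mathbb Z}\Big[e^{-(y-x-2jL)^2/4t}-e^{-(y+x-2jL)^2/4t}\Big].$$
For $x\in[0,T]$ and $y$ in a small complex neighborhood of $I$, every square in the exponents has real part at least $c(1+j^2)$. So $\mathcal K(x,\cdot,t)$ is holomorphic and bounded on that neighborhood, uniformly in $x\in[0,T]$ and $t\in(0,T]$. By Bernstein's approximation theorem, it is within $Ce^{-cn}$ of a polynomial of degree less than $n$, uniformly on $I$.

Consider the span of the first $n+1$ Dirichlet eigenfunctions of $I$, extended by zero. Choose $u_0$ in this span, orthogonal to all polynomials of degree less than $n$, with $\|u_0\|_{H^1}=1$. Then $\|u_0\|\ge c/n$, while $|\theta|\le Ce^{-cn}$ on $[0,T]\times(0,T]$.

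By (9) and (12), $\|Y\|_{H^2(0,T)}\le Ce^{-cn}$, with a smaller $c$. Taking $n$ to be a large multiple of $\log(1/\delta)$ finishes the proof. ∎

### E. Proof of Theorem 3

*Sufficiency.* Let $T=L$, and suppose that $\mu_2$ has no zero in $[0,L]$. By Lemma 2, $r(0)=r'(0)=0$. Hence $\|Y\|_{H^2(0,L)}$ is equivalent to $\|r''\|_{L^2(0,L)}$, and the first inequality in (21) follows from (10).

Suppose that the second inequality fails. Then there are initial temperatures $u_n\in H_0^1$ such that, with all norms taken in $L^2(0,L)$,
$$\|u_n\|+\|F_n\|=1,\qquad\|r_n''\|\to0.$$
Every weak limit point of $u_n$ has zero record. By Property 1 of Theorem 1, $u_n\rightharpoonup0$. This has three consequences.

- $E_n\to0$ in $L^2(0,L)$, by compactness.
- $F_n\to0$ in $L^2(h,\infty)$ for every $h>0$, by (8) and dominated convergence.
- $\langle w_n,F_n\rangle_{10}\to0$. Indeed, the integrand in (C.5) tends to zero pointwise, and it is bounded by $C|\lambda|^{-5/4}$ by (C.3) and (C.4).

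The first fact and (10) give $w_n-(\mu_2(0)/\mu_2)F_n\to0$ in $L^2(0,L)$. By the second fact, the bounded sequence $F_n$ concentrates at the origin, where $\mu_2(0)/\mu_2$ tends to one. So $w_n-F_n\to0$ in $L^2(0,L)$.

The second and third facts now give
$$\|F_n\|_{10}^2=\langle w_n,F_n\rangle_{10}+o(1)\to0.$$
Thus both $F_n$ and $u_n$ tend to zero in $L^2(0,L)$, which contradicts the normalization.

*Necessity.* For $T<L$, Property 3 of Theorem 1 rules out (20).

Let $T=L$, and suppose that $\mu_2(x_0)=0$ for some $x_0\in(0,L]$. For large $n$, take $u_n\in C_c^\infty(x_0-1/n,x_0)$ with $\|u_n\|=1$. Then $u_n\rightharpoonup0$, so $E_n\to0$ in $L^2(0,L)$. Also $\|\mu_2u_n\|\to0$, and (19) gives $|F_n|\le C\|u_n\|_{L^1}\to0$ uniformly. By (10), $r_n''\to0$ in $L^2(0,L)$, so (20) fails. ∎
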